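# A Short Proof of the Borwein–Zhu Sensitivity Theorem for Control Problems with $L^1$ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Zhu showed that, for relaxed free-endpoint control problems with $L^1$ perturbations, the negative of every $G$-subgradient of the value function is a multiplier. We give one elementary proof for both the finite and the infinite horizon. The control set is compact, the data have bounded and jointly continuous state derivatives, and on the infinite horizon the discount rate exceeds the Lipschitz constant of the data. The proof rests on the fact that the value function is Lipschitz in the supremum norm of the *primitive* of the perturbation. It uses no renorming, variational principle, implicit function theorem or previously known maximum principle.

**Keywords:** $G$-subdifferential, value function, sensitivity analysis, relaxed controls, maximum principle, infinite horizon problems.

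## 1 Introduction

Derivatives of a value function are multipliers for a simple reason. Let
$$V(z):=\inf\{F(y):G(y)=z\}.$$
Every $y$ is feasible for some perturbation, namely $z=G(y)$. Hence $V(G(y))\le F(y)$, with equality at solutions. If all three functions are smooth, then $F-\langle V'(z),G\rangle$ is stationary at each solution of the problem with parameter $z$. Since $V$ is seldom smooth, one has to argue at nearby points and pass to a limit.

In optimal control this was done by proximal analysis, for finite dimensional or $L^2$ perturbations, by Clarke [6], Loewen [12] and Ye [14]. Borwein and Zhu [5, Theorems 4.4 and 4.8] allowed perturbations in $L^1$ and replaced Clarke's generalized gradient by Ioffe's smaller $G$-subdifferential. They obtained
$$-\partial_GV(0)\subset\{(p(0),p(\cdot)):p\in M(\Sigma_0)\},$$
where $M(\Sigma_0)$ is the set of multipliers of the solutions of the unperturbed problem. Their proof combines the Borwein–Ioffe limit formula [4] with the Borwein–Fitzpatrick weak Hadamard renorming of $L^1$ [3]. It also needs an implicit function argument for the finite horizon, and a separate argument, based on a maximum principle of Ye, for the infinite horizon. We know of no other published proof. Related weak Hadamard arguments for differential inclusions appear in [15].

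The obstacle to a direct proof is that the perturbations produced by varying a sequence of optimal processes converge only weakly in $L^1$. Our observation is that this does no harm. The state equation sees a perturbation only through its primitive, and the primitives converge uniformly. A Gronwall estimate therefore lets us replace the moving directions by a single fixed one, and fixed directions can be handled straight from the definition of $\partial_G$. The outcome is one inequality, (10) below, which contains the adjoint equation, the endpoint conditions and the maximum condition.

One could instead view $V$ as a minimum of smooth functions, in the manner of Danskin [7]. That route requires differentiating trajectories with respect to the perturbation, proving that the derivative is continuous in the control, and establishing the maximum principle separately. None of these steps occurs here.

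The individual ingredients have precedents. Absorbing a variation into the perturbation is the method of [6], and is used in [5, Theorem 3.2]. The supremum norm of the primitive is that of Alexiewicz [1], and its use for differential equations is classical; see [8]. Theorem 3.1 is a variant of Ioffe's description of subgradients through finite dimensional subspaces [9, 10]. Compactness of difference quotients also underlies the chain rule of Jourani and Thibault [11]. Our contribution is the way these are combined.

Three details of the statement in [5] need care: a sign, the strictness of the discount inequality, and the meaning of continuous differentiability. Remark 4.1 gives our reading of each. The other readings make the inclusion false.

Section 2 fixes notation. Section 3 states a general fact about $G$-subgradients, and Section 4 states the theorem. The proofs are in Section 5. The appendix contains the counterexamples just mentioned and is not used in the proofs.

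## 2 Preliminaries

Let $X$ be a Banach space and let $\rho(S,\cdot)$ be the distance to a set $S\subset X$. The lower Dini derivative is
$$d^-\rho(S,y;v):=\liminf_{e\to v,\ t\to0^+}t^{-1}\big(\rho(S,y+te)-\rho(S,y)\big).$$
We use the same definitions as [5, Definitions 2.2 and 2.3].

**Definition 2.1** A functional $\xi\in X^*$ is a *$G$-normal* to $S$ at $\bar y\in S$ if, given $\varepsilon>0$ and a finite dimensional subspace $E$, one can find $\lambda>0$, $y\in X$ and $\eta\in X^*$ with $\|y-\bar y\|\le\varepsilon$ and
$$|\langle\eta-\xi,v\rangle|\le\varepsilon\|v\|,\qquad \lambda\, d^-\rho(S,y;v)\ge\langle\eta,v\rangle\qquad\forall v\in E.$$
For a lower semicontinuous function $V$, the set $\partial_GV(z)$ consists of those $q$ for which $(q,-1)$ is a $G$-normal to $\operatorname{epi}V$ at $(z,V(z))$.

Throughout, $I$ is $[0,1]$ or $[0,\infty)$, and $U\subset\mathbb R^m$ is nonempty and compact. The set $\mathcal U$ of *relaxed controls* consists of the measurable maps from $I$ to the probability measures on $U$. For such a measure $\mu$ we write $\psi(s,\mu):=\int_U\psi(s,a)\,\mu(da)$.

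An *integrand* is a scalar or vector function $\psi(s,a)$ that is measurable in $s$ and continuous in $a$, with $\max_a|\psi(\cdot,a)|\in L^1(I)$. Convergence $u_k\to u$ in $\mathcal U$ means that
$$\int_I\psi(s,u_k(s))\,ds\to\int_I\psi(s,u(s))\,ds\quad\text{for every integrand }\psi.$$

**Theorem 2.1** [13, Section IV.2] *Every sequence in $\mathcal U$ has a subsequence converging in $\mathcal U$.*

This is the usual weak-star compactness of relaxed controls. The case $I=[0,\infty)$ follows from that of compact intervals by a diagonal argument, since integrands have small tails.

**Lemma 2.1** *Let $u_k\to u$. Let $\psi_k,\psi$ be integrands, all dominated by one function $\beta\in L^1(I)$, with $\max_a|\psi_k(s,a)-\psi(s,a)|\to0$ for each $s$. Then*
$$\int_0^t\psi_k(s,u_k(s))\,ds\to\int_0^t\psi(s,u(s))\,ds$$
*uniformly in $t\in I$, and the integrals over $I$ also converge.*

**Proof.** By dominated convergence we may replace $\psi_k$ by $\psi$. Testing $u_k\to u$ against $1_{[0,t]}\psi$ and against $\psi$ gives convergence for each $t$ and over $I$. For uniformity, split $I$ into finitely many intervals on each of which $\int\beta<\varepsilon$. ∎

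We also use Gronwall's inequality: if $N\ge0$, $y$ is continuous and $y(t)\le c+N\int_0^ty$ for all $t$, then $y(t)\le ce^{Nt}$.

## 3 Subgradients and Difference Quotients

The next result is all the nonsmooth analysis that the proof requires. Its point is that one sequence of base points and step sizes serves for every direction.

**Theorem 3.1** *Let $V$ be a Lipschitz function on a separable Banach space $Z$, and let $q\in\partial_GV(0)$. Then there are $z_k\to0$ in $Z$ and $t_k\to0$ in $(0,1)$ such that*
$$\langle q,w\rangle\le\liminf_{k\to\infty}\frac{V(z_k+t_kw)-V(z_k)}{t_k}\qquad\forall w\in Z.\tag{1}$$

**Proof.** See Section 5.1. ∎

## 4 Application to Control Problems

### 4.1 The finite and infinite horizon problems

Let $Z:=\mathbb R^n\times L^1(I,\mathbb R^n)$ with norm $\|z\|:=|z^0|+\|z^1\|_{L^1}$. This space is separable, and $Z^*=\mathbb R^n\times L^\infty(I,\mathbb R^n)$. For $z=(z^0,z^1)\in Z$ consider
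$$
\begin{aligned}
P(z)\qquad&\text{minimize}&&J(x,u):=\int_Ie^{-Ls}f(s,x(s),u(s))\,ds\\
&\text{subject to}&&\dot x(s)=g(s,x(s),u(s))+z^1(s),\quad x(0)=z^0,\quad u\in\mathcal U.
\end{aligned}
$$
Write $V(z)$ for its value and $\Sigma_z$ for its set of solutions. We assume the following, where $h$ stands for each of $f$ and $g$ and $N>0$ is a constant.

**(A1)** $h$ is measurable in $s$ and differentiable in $x$, and $h$ and $h_x$ are continuous in $(x,a)\in\mathbb R^n\times U$.

**(A2)** $|h(s,0,a)|\le N$ and $|h_x(s,x,a)|\le N$ for all $s,x,a$.

**(A3)** Either $I=[0,1]$ and $L=0$, or $I=[0,\infty)$ and $L>N$.

In both cases of (A3),
$$K:=N\int_Ie^{(N-L)s}\,ds<\infty.$$
Condition (A2) is condition (D) of [5]. After a change on a null set of times, it also follows from the finite horizon condition (C) of [5].

Put
$$H(s,x,a,p):=\langle p,g(s,x,a)\rangle-e^{-Ls}f(s,x,a).$$

**Definition 4.1** A *multiplier* for $(x,u)\in\Sigma_0$ is a locally absolutely continuous function $p:I\to\mathbb R^n$ such that, for almost every $s$,

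i) $-\dot p(s)=H_x(s,x(s),u(s),p(s))$,

ii) $H(s,x(s),u(s),p(s))=\max_{a\in U}H(s,x(s),a,p(s))$,

and such that $p(1)=0$ when $I=[0,1]$. The set of all multipliers of all elements of $\Sigma_0$ is denoted by $M(\Sigma_0)$.

The maximum in ii) is unchanged if it is taken over all probability measures on $U$.

**Remark 4.1** We follow the preprint of [5], with three clarifications.

a) Its pointwise maximum conditions are printed with a plus sign before $f$. The minus sign used here is the one given by its abstract Theorem 3.1.

b) Its discount condition is printed as $N\le L$. The Lipschitz constant found in its Theorem 4.7 is finite only if $N<L$.

c) We take continuous differentiability in $x$ to include joint continuity of $h_x$ in $(x,a)$. This is what justifies the passage to the limit in the adjoint equation in [5].

Examples 6.1–6.3 show that the theorem fails if any one of these is read the other way.

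### 4.2 The sensitivity theorem

Define the *primitive* of $z\in Z$ by
$$\hat z(t):=z^0+\int_0^tz^1(s)\,ds,\qquad\text{so that }\ \|\hat z\|_\infty\le\|z\|.$$
Conditions (A1)–(A3) are in force in the following statements, which are proved in Section 5.2.

**Lemma 4.1** *$V$ is finite, and $|V(z)-V(y)|\le K\|\hat z-\hat y\|_\infty$ for all $y,z\in Z$. In particular, $V$ is Lipschitz on $Z$.*

The second lemma is standard; compare [5, Lemma 4.1].

**Lemma 4.2** *Every $\Sigma_z$ is nonempty. If $z_k\to0$ and $(x_k,u_k)\in\Sigma_{z_k}$, then along a subsequence $x_k\to x$ locally uniformly and $u_k\to u$, where $(x,u)\in\Sigma_0$.*

The two cases of (A3) in the next result are Theorems 4.4 and 4.8 of [5].

**Theorem 4.1** (Borwein–Zhu) *Under (A1)–(A3),*
$$-\partial_GV(0)\subset\{(p(0),p(\cdot)):p\in M(\Sigma_0)\}.$$

For a Lipschitz function, Clarke's generalized gradient is $\partial_CV=\operatorname{cl}^*\operatorname{co}\,\partial_GV$ [10]. So, as in [5], we also obtain:

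**Corollary 4.1** *Under (A1)–(A3),*
$$-\partial_CV(0)\subset\operatorname{cl}^*\operatorname{co}\{(p(0),p(\cdot)):p\in M(\Sigma_0)\}.$$

## 5 Proofs

### 5.1 Proof of the result in Section 3

**Proof of Theorem 3.1.** Let $S:=\operatorname{epi}V$, $\rho:=\rho(S,\cdot)$ and $\bar y:=(0,V(0))$. Choose a sequence $v_j=(w_j,\tau_j)$ that is dense in the open half-space $\{(w,\tau):\tau<\langle q,w\rangle\}$.

Fix $k$. The $G$-normal $(q,-1)$ is positive at $v_1,\dots,v_k$. Apply Definition 2.1 with $E$ their span and $\varepsilon\le1/k$ so small that $\eta$ is also positive at these vectors. This gives $y_k$ with $\|y_k-\bar y\|\le1/k$ and $d^-\rho(S,y_k;v_j)>0$ for $j\le k$. Hence there is $t_k\in(0,1/k)$ with
$$\rho(y_k+t_kv_j)>\rho(y_k),\qquad j\le k.$$
Since also $\rho(y_k)\le 1/k$, we can choose $(z_k,r_k)\in S$ such that
$$\|y_k-(z_k,r_k)\|<\min\Big\{\frac2k,\ \min_{j\le k}\rho(y_k+t_kv_j)\Big\}.$$
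Then $z_k\to0$. For $j\le k$, the distance from $(z_k,r_k)+t_kv_j$ to $y_k+t_kv_j$ is less than $\rho(y_k+t_kv_j)$, so the former point is not in $S$. Therefore
$$V(z_k+t_kw_j)>r_k+t_k\tau_j\ge V(z_k)+t_k\tau_j.$$

Let $\ell(w)$ be the right side of (1). We have shown that $\ell(w_j)\ge\tau_j$ for every $j$. The function $\ell$ is Lipschitz because $V$ is. By density, $\ell(w)\ge\tau$ whenever $\tau<\langle q,w\rangle$, which is (1). ∎

### 5.2 Proofs of the results in Section 4

**Proof of Lemma 4.1.** Since $g$ is globally Lipschitz in $x$, each pair $(z,u)$ determines a unique trajectory on $I$, namely the solution of
$$x(t)=\hat z(t)+\int_0^tg(s,x(s),u(s))\,ds.\tag{2}$$
By (A2), $|h(s,x,a)|\le N(1+|x|)$. Gronwall's inequality then gives
$$1+|x(t)|\le(1+\|z\|)e^{Nt},\qquad e^{-Lt}|f(t,x(t),a)|\le N(1+\|z\|)e^{(N-L)t}.\tag{3}$$
So $V$ is finite.

If $x'$ is the trajectory for $(y,u)$, then (2) and Gronwall's inequality give $|x(t)-x'(t)|\le\|\hat z-\hat y\|_\infty e^{Nt}$. Hence $|J(x,u)-J(x',u)|\le K\|\hat z-\hat y\|_\infty$. Now take infima over $u$. ∎

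**Proof of Lemma 4.2.** Let $z_k\to z$ and let $(x_k,u_k)$ be feasible for $P(z_k)$. Then $\hat z_k\to\hat z$ uniformly. By (2) and (3), the functions $x_k-\hat z_k$ vanish at $0$ and are equi-Lipschitz on bounded intervals. The Arzelà–Ascoli theorem and Theorem 2.1 give a subsequence along which $x_k\to x$ locally uniformly and $u_k\to u$.

Apply Lemma 2.1 to $1_{[0,t]}(s)g(s,x_k(s),a)$ and to $e^{-Ls}f(s,x_k(s),a)$, with domination supplied by (3). It shows that $(x,u)$ satisfies (2) and that $J(x_k,u_k)\to J(x,u)$.

Taking $z_k=z$ and a minimizing sequence shows that $\Sigma_z\ne\emptyset$. Taking $z=0$ and $(x_k,u_k)\in\Sigma_{z_k}$ gives $J(x,u)=\lim V(z_k)=V(0)$. ∎

**Proof of Theorem 4.1.** Let $q=(q^0,q^1)\in\partial_GV(0)$ and put $p:=-q^1\in L^\infty$. Take $z_k,t_k$ from Theorem 3.1 and choose $(x_k,u_k)\in\Sigma_{z_k}$. Passing to a subsequence preserves (1), so by Lemma 4.2 we may assume that $(x_k,u_k)$ converges to some $(x,u)\in\Sigma_0$. We show that $p$ is a multiplier for $(x,u)$ and that $p(0)=-q^0$. The argument $s$ of arcs and controls is suppressed.

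*Step 1: the variation.* Fix a function $\varphi\in C^1(I,\mathbb R^n)$ with bounded support, a point $c\in U$, and a bounded measurable set $A\subset I$. The function $\varphi$ need not vanish at the endpoints of $I$. With $\delta_c$ the Dirac measure at $c$, put
$$\tilde x_k:=x_k+t_k\varphi,\qquad \tilde u_k:=u_k+t_k1_A(\delta_c-u_k)\in\mathcal U.\tag{4}$$
For $h=f,g$ define
$$\Delta_kh:=\frac{h(s,\tilde x_k,\tilde u_k)-h(s,x_k,u_k)}{t_k},\qquad
\Delta h:=h_x(s,x,u)\varphi+1_A\big[h(s,x,c)-h(s,x,u)\big].\tag{5}$$
Since $h$ is affine in the measure, $\Delta_kh=\psi_k(s,u_k)$, where
$$\psi_k(s,a):=\int_0^1h_x(s,x_k+\theta t_k\varphi,a)\varphi\,d\theta+1_A\big[h(s,\tilde x_k,c)-h(s,\tilde x_k,a)\big].$$
The $\psi_k$ vanish outside a fixed bounded interval, and they are uniformly bounded by (A2) and (3). By (A1), for each $s$ they converge uniformly in $a$ to
$$h_x(s,x,a)\varphi+1_A[h(s,x,c)-h(s,x,a)].$$
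Lemma 2.1 therefore gives
$$\sup_{t\in I}\Big|\int_0^t(\Delta_kg-\Delta g)\,ds\Big|\to0,\qquad\int_Ie^{-Ls}\Delta_kf\,ds\to\int_Ie^{-Ls}\Delta f\,ds.\tag{6}$$

*Step 2: freezing the direction.* Define elements of $Z$ by
$$w_k:=(\varphi(0),\dot\varphi-\Delta_kg),\qquad w:=(\varphi(0),\dot\varphi-\Delta g).\tag{7}$$
The first limit in (6) says that $\|\hat w_k-\hat w\|_\infty\to0$. By (4) and (5),
$$\dot{\tilde x}_k-g(s,\tilde x_k,\tilde u_k)=z_k^1+t_k(\dot\varphi-\Delta_kg),\qquad \tilde x_k(0)=z_k^0+t_k\varphi(0).$$
Thus $(\tilde x_k,\tilde u_k)$ is feasible for $P(z_k+t_kw_k)$. Since $V(z_k)=J(x_k,u_k)$, Lemma 4.1 yields
$$
\begin{aligned}
V(z_k+t_kw)&\le V(z_k+t_kw_k)+Kt_k\|\hat w_k-\hat w\|_\infty\\
&\le V(z_k)+t_k\int_Ie^{-Ls}\Delta_kf\,ds+Kt_k\|\hat w_k-\hat w\|_\infty.
\end{aligned}\tag{8}
$$
Combining (1), (6) and (8), we obtain
$$\langle q,w\rangle\le\int_Ie^{-Ls}\Delta f\,ds.\tag{9}$$
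Substituting (5), (7) and $q^1=-p$ turns (9) into
$$\langle q^0,\varphi(0)\rangle+\int_I\big[\langle H_x(s,x,u,p),\varphi\rangle-\langle p,\dot\varphi\rangle\big]ds+\int_A\big[H(s,x,c,p)-H(s,x,u,p)\big]ds\le0.\tag{10}$$
The pair $(x,u)$ was chosen before $\varphi$, $c$ and $A$, so (10) holds for all of them.

*Step 3: reading off the conditions.* Take $A=\emptyset$. Replacing $\varphi$ by $-\varphi$ shows that (10) is then an equality. Test functions supported in the interior of $I$ give $-\dot p=H_x(s,x,u,p)$ in the sense of distributions. The right side is essentially bounded, so $p$ has a Lipschitz representative, and i) holds. For general $\varphi$, integration by parts now leaves
$$\langle q^0+p(0),\varphi(0)\rangle-\langle p(1),\varphi(1)\rangle=0,$$
where the second term is absent if $I=[0,\infty)$. Hence $p(0)=-q^0$, and $p(1)=0$ if $I=[0,1]$.

Next take $\varphi=0$. As $A$ is arbitrary, $H(s,x,c,p)\le H(s,x,u,p)$ almost everywhere. Letting $c$ run through a countable dense subset of $U$ and using continuity, we find that for almost every $s$ this holds for all $c\in U$. Since $H(s,x,u,p)$ is an average of the values $H(s,x,c,p)$, condition ii) follows.

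Thus $p\in M(\Sigma_0)$ and $-q=(p(0),p(\cdot))$. ∎

**Remark 5.1** When $I=[0,\infty)$, the multiplier just found also satisfies $|p(\tau)|\le Ke^{-L\tau}$ for all $\tau\ge0$. This is a transversality condition of the kind familiar under a dominating discount [2].

Indeed, let $w=(0,w^1)$ with $w^1=0$ on $[0,\tau]$. Starting the Gronwall estimate of Lemma 4.1 at time $\tau$ gives $|V(z+w)-V(z)|\le Ke^{-L\tau}\|w\|$ for every $z$. By (1), $\langle q,w\rangle\le Ke^{-L\tau}\|w\|$. Hence $|p|\le Ke^{-L\tau}$ on $[\tau,\infty)$.

## 6 Appendix: The Three Clarifications Are Necessary

In each example $n=1$, $U=[0,1]$ and $N=1$.

**Example 6.1** (The sign.) Let $I=[0,1]$, $g=0$ and $f=a$. Then $V\equiv0$, so $0\in\partial_GV(0)$. The only optimal control is $u=\delta_0$, and it does not maximize $\langle p,g\rangle+f$. With the plus sign, $M(\Sigma_0)$ would be empty.

**Example 6.2** (The case $L=N$.) Let $I=[0,\infty)$, $L=1$, $\theta(s):=1-e^{-s}$ and
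$$g:=a(1+x),\qquad f:=-\theta(s)(1-a)(1+x).$$
Conditions (A1) and (A2) hold. Put $b(s):=\int_U(1-a)\,u(s)(da)$ and $y:=e^{-s}(1+x)$. Then
$$\dot y=-by+e^{-s}z^1,\qquad y(0)=1+z^0,\qquad J=-\int_0^\infty\theta by\,ds.$$
From $\frac d{ds}|y|\le-b|y|+|z^1|$ we get $\int b|y|\le|1+z^0|+\|z^1\|_{L^1}$. The same estimate for differences shows that $V$ is Lipschitz. Hence $\partial_GV(0)\neq\emptyset$, since its weak-star closed convex hull is $\partial_CV(0)$.

At $z=0$ we have $y>0$, $\int by\le1$ and $\theta<1$, so $J>-1$ for every control. The choice $b=1_{[\tau,\infty)}$ gives $J\le-\theta(\tau)$, which tends to $-1$ as $\tau\to\infty$. Thus $\Sigma_0=\emptyset$, and the inclusion fails.

**Example 6.3** (Separate continuity of $f_x$.) Take either horizon, with $L=2$ in the infinite case. Let $g=0$ and
$$f(x,a):=-\frac{ax^2}{x^2+a^2},\qquad f(0,0):=0.$$
Then $f$ is continuous, $f(\cdot,a)$ is $C^1$ for each $a$, and $|f|,|f_x|\le1$. For $|x|\le1$ we have $\min_af(x,a)=-|x|/2$. Hence
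$$V(z)=-\tfrac12\int_Ie^{-Ls}|\hat z(s)|\,ds\qquad\text{for }\|z\|\le1.$$
Near each point $(\varepsilon,0)$ with $0<\varepsilon<1/2$, the function $V$ coincides with the linear functional $q$ given by
$$q^1(s)=-\tfrac12\int_{I\cap[s,\infty)}e^{-Lr}\,dr,\qquad q^0=q^1(0).$$
There the epigraph is locally a half-space with outward normal $(q,-1)$. Letting $\varepsilon\to0$ in Definition 2.1 gives $q\in\partial_GV(0)$.

However, the only trajectory of $P(0)$ is $x\equiv0$, and $f_x(0,a)=0$ for every $a$. So every multiplier is constant, whereas $q^1$ is not.
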